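# The cost of the smallest representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $S$-free neighborhood $V$ of the origin in $\mathbb R^q$ generates cuts through its gauge $\gamma_V$, and possibly stronger cuts through its smallest representation $\mu_V$. The two functions differ only where the gauge vanishes. Suppose that $\gamma_V$ is the value of a linear program with $m$ inequalities. We ask how much more $\mu_V$ can cost. For $q\le2$, three more inequalities suffice. For $q=3$, it is NP-hard to approximate $\mu_V$ within any prescribed factor, and coNP-complete to recognize a smallest representation. For $q=5$, a linear program for $\mu_V$ may need $2^{\Omega(m)}$ inequalities, while $2^m$ always suffice. In these examples $S$ depends on $V$. When $q$ is allowed to grow, $S$ can be $\{0,1\}^q-b$ or $\mathbb Z^q_+-b$, with $b=(\frac12,\dots,\frac12)$. Evaluating $\mu_V$ is then NP-hard for maximal $S$-free sets, and some of these sets have $m=O(q)$ but need $2^{\Omega(q/\log q)}$ inequalities for $\mu_V$.

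**Keywords:** Integer programming; Cut-generating functions; $S$-free sets; Prepolars; Extended formulations

## 1 Introduction

### 1.1 Two formulas for a cut, an example

Let $S\subset\mathbb R^q$ be closed, with $0\notin S$. Following Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [CCDLM2013], call a sublinear $\rho:\mathbb R^q\to\mathbb R$ a *cut-generating function* (CGF) if, for every matrix $R=[r_1,\dots,r_n]$ with $q$ rows,
$$x\in\mathbb R^n_+,\quad Rx\in S\quad\Longrightarrow\quad\sum_{j=1}^n\rho(r_j)x_j\ge1 .$$
The function $\rho$ *represents* the set $V=\{r:\rho(r)\le1\}$. It is a CGF exactly when $V$ is *$S$-free*, that is, $S\cap\operatorname{int}V=\emptyset$.

A closed convex neighborhood $V\ne\mathbb R^q$ of the origin may have many representations. Write $\sigma_G$ for the support function of a set $G$, and put
$$V^\circ=\{d:\sigma_V(d)\le1\},\qquad V^\bullet=\overline{\operatorname{conv}}\,\{d:\sigma_V(d)=1\}.\tag{1}$$
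The *gauge* of $V$ is $\gamma_V=\sigma_{V^\circ}$, and its *smallest representation* is $\mu_V=\sigma_{V^\bullet}$. A compact convex set $G$ is a *prepolar* of $V$ if $\sigma_G$ represents $V$. By [CCDLM2013, Proposition 3 and Theorem 2] (see also [BCZ2011, Z2013]),
$$\gamma_V=\max\{\mu_V,0\},\qquad G\text{ is a prepolar of }V\iff V^\bullet\subset G\subset V^\circ.\tag{2}$$

The gauge gives the classical intersection cut. The smallest representation replaces some of its zero coefficients by negative ones, an improvement that goes back to Glover [G1974]. If $V$ is a maximal $S$-free set, then $\mu_V$ is the only minimal CGF below $\gamma_V$ [CCDLM2013, Theorem 3].

*Example 1.* Take $S=\mathbb Z^2_+-(\frac12,\frac12)$ and $V=\{r:4|r^1|+2r^2\le1\}$, so that $\mu_V(r)=4|r^1|+2r^2$. For the columns $(\frac14,0)$, $(0,\frac12)$, $(0,-\frac12)$, the gauge gives $x_1+x_2\ge1$. The smallest representation gives $x_1+x_2-x_3\ge1$. □

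### 1.2 What does the better formula cost?

If the facets of $V$ are listed, $\mu_V$ is as cheap as $\gamma_V$. But a polyhedron can be perfectly usable without such a list. A *formulation of size $m$* of a polyhedron $P$ expresses it as an affine image of a polyhedron defined by $m$ inequalities and any number of equations. The least such $m$ is the *extension complexity* $\operatorname{xc}(P)$.

A formulation of a polytope $G$ is a linear program for $\sigma_G$, in which the column $r$ supplies the objective. Our question is therefore the following.

> Given a small linear program for $\gamma_V$, is there a small one for $\mu_V$? Can $\mu_V$ at least be computed efficiently?

The journal version [CCDLM2015] asks how a smallest prepolar can be recognized and computed. To our knowledge, the cost of these tasks has not been studied.

The closest result comes from another subject. For a polyhedron $V$, passing from $V^\circ$ to $V^\bullet$ deletes at most one vertex, the origin. Angulo, Ahmed, Dey and Kaibel [AADK2015, Theorem 9] construct polytopes of polynomial extension complexity for which deleting one vertex makes linear optimization NP-hard. The deletion also makes the extension complexity exponential in the square root of the dimension. After a translation, this answers our question negatively for arbitrary $V$ in unbounded dimension. It leaves open the two cases that matter most for cuts: a fixed number $q$ of rows, and maximal $S$-free sets for the usual sets $S$ of integer programming.

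### 1.3 Goals and outline of the paper

We show that the answer is negative in both cases.

Section 2 gives upper bounds, which settle $q\le2$, and a construction used throughout. Section 3 treats integer programming. There we build maximal $S$-free sets for which membership is a minimum cut problem, whereas one value of $\mu_V$ solves a maximum cut problem (Theorem 1). Section 4 fixes $q$ and lets $S$ vary with $V$. Computing $\mu_V$ becomes hard at $q=3$, even approximately (Theorem 2). For every $q\ge5$, the worst case of $\operatorname{xc}(V^\bullet)$ subject to $\operatorname{xc}(V^\circ)\le m$ is $2^{\Theta(m)}$ (Theorem 3).

The size bounds use no complexity assumption and allow real coefficients. In algorithmic statements, all data are rational and written in binary.

## 2 Smallest representations of polyhedra

From now on, $V\ne\mathbb R^q$ is a polyhedron with $0\in\operatorname{int}V$, and $V_\infty$ is its recession cone. Note that $\sigma_V(d)>0$ for $d\ne0$.

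### 2.1 Basic facts on formulations

Let a nonempty polyhedron $P$ have a formulation of size $m$. The following facts are standard.

- **(E1)** Affine images of $P$, and intersections of $P$ with affine subspaces, have formulations of size $m$. In particular, so do its faces.
- **(E2)** If $P$ is bounded, the cone $\{(sp,s):p\in P,\ s\ge0\}$ has a formulation of size $m+1$, obtained by multiplying all constant terms by $s$.
- **(E3)** The cone $\{(c,\delta):c^\top p\le\delta\text{ for all }p\in P\}$ has a formulation of size $m+1$, by linear programming duality [M1991].
- **(E4)** For points $p_i\in P$ and valid inequalities $c_j^\top p\le\delta_j$, the matrix $(\delta_j-c_j^\top p_i)$ is a sum of at most $m+1$ nonnegative matrices of rank one [Y1991].

The constructions in (E1)–(E3) take polynomial time. By (E3), formulations of $V$ and of $V^\circ$ are converted into each other at the price of one inequality. Either one lets us evaluate $\gamma_V$ and $\sigma_V$ in polynomial time.

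### 2.2 Upper bounds

**Lemma 1.** *Let $V=\{r:d_i^\top r\le1,\ i\in I\}$, where $I$ is finite and $\sigma_V(d_i)=1$ for all $i$. Then $V^\bullet=\operatorname{conv}\{d_i:i\in I\}$. In particular, $V^\bullet$ is the convex hull of the nonzero vertices of $V^\circ$.*

*Proof.* The polytope $\operatorname{conv}\{d_i\}$ lies in $V^\bullet$ by (1). It is a prepolar, so it contains $V^\bullet$ by (2).

The nonzero vertices $d$ of $V^\circ$ define $V$. Each satisfies $\sigma_V(d)=1$, since otherwise it would lie strictly between the points $0$ and $d/\sigma_V(d)$ of $V^\circ$. □

By Lemma 1, $\operatorname{int}V_\infty=\{r:\mu_V(r)<0\}$. So $V^\bullet=V^\circ$ unless $V_\infty$ has an interior point. In the latter case $0\notin V^\bullet$, and the cone generated by $V^\circ$ is pointed. This cone is the polar of $V_\infty$, so its extreme rays correspond to the facets of $V_\infty$.

**Proposition 1 (Upper bounds).** *Let $m=\operatorname{xc}(V^\circ)$.*

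*(i) We have $\operatorname{xc}(V^\bullet)\le2^m$.*

*(ii) If $V_\infty$ is full-dimensional with $h$ facets, then $\operatorname{xc}(V^\bullet)\le m+h+1$.*

*(iii) If $q\le2$, then $\operatorname{xc}(V^\bullet)\le m+3$, and a formulation of $V^\bullet$ can be computed in polynomial time from one of $V$.*

*Proof.* (i) Distinct vertices of $V^\circ$ have distinct faces of the formulation as preimages, and there are at most $2^m$ nonempty faces. By Lemma 1, $V^\bullet$ is an image of a simplex with at most $2^m$ vertices.

(ii) On the extreme rays of the cone generated by $V^\circ$, choose $e_1,\dots,e_h$ with $\sigma_V(e_i)=1$. It suffices to prove
$$V^\bullet=V^\circ\cap\Big\{\sum_i\lambda_ie_i:\ \lambda\ge0,\ \sum_i\lambda_i\ge1\Big\}.\tag{3}$$
A nonzero vertex of $V^\circ$ can be written $d=\sum\lambda_ie_i$ with $\lambda\ge0$, and then $1=\sigma_V(d)\le\sum\lambda_i$. This gives one inclusion. Conversely, a point of the right-hand side has the form $d=\lambda e$, with $e\in V^\bullet$, $\lambda\ge1$ and $0<\sigma_V(d)\le1$. It lies between $e$ and $d/\sigma_V(d)$, both of which belong to $V^\bullet$.

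(iii) The size bound follows from $h\le2$. For the algorithm, set the constant terms to zero in the formulation of $V$, which gives one of $V_\infty$. By linear programming, look for $\bar r$ such that $\bar r\pm u\in V_\infty$ for every coordinate vector $u$. If there is none, then $V^\bullet=V^\circ$.

Otherwise, the polar cone of $V_\infty$ meets $\{d:d^\top\bar r=-1\}$ in a segment or a point. Find its endpoints by linear programming, using (E3). Normalize them by $\sigma_V$ and apply (3). □

### 2.3 A construction

Let $P$ be a nonempty polytope of points $(p,\beta)\in\mathbb R^{q-1}\times\mathbb R$, all with $\beta>0$. Let $B$ be its projection on the $p$-space. The function
$$\varphi(p)=\min\{\beta:(p,\beta)\in P\},\qquad p\in B,$$
is positive, convex and piecewise linear. Writing $r=(\xi,t)\in\mathbb R^{q-1}\times\mathbb R$, we associate with $P$ the neighborhood of the origin
$$V_P=\{(\xi,t):\ p^\top\xi+t\le\beta\ \text{ for all }(p,\beta)\in P\}.\tag{4}$$
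It has the prepolar $G_P=\{(p,1)/\beta:(p,\beta)\in P\}$. A formulation of $P$ of size $m$ gives formulations of size $m+1$ of $V_P$, by (E3), and of $G_P$, by (E2).

**Lemma 2.** *Let $V=V_P$. Then $\{d:\sigma_V(d)=1\}=\{(p,1)/\varphi(p):p\in B\}$, and*
$$\mu_V(\xi,t)=\max_{p\in B}\frac{p^\top\xi+t}{\varphi(p)} .\tag{5}$$
*In particular, $\mu_V(\xi,t)\le-1$ if and only if $-p^\top\xi-t\ge\varphi(p)$ at every vertex $p$ of $B$.*

*Proof.* Extend $\varphi$ by $+\infty$ outside $B$. Its conjugate $\varphi^*$ is finite everywhere, and $V=\{(\xi,t):t\le-\varphi^*(\xi)\}$. Hence $\sigma_V(p,1)=\varphi^{**}(p)=\varphi(p)$, while $\sigma_V(d)=+\infty$ for every $d\neq0$ whose last coordinate is nonpositive. This proves the first claim and (5). The last claim holds because $p\mapsto p^\top\xi+t+\varphi(p)$ is convex. □

Thus testing membership in $V$ means minimizing a convex function over $B$, whereas computing a negative value of $\mu_V$ means maximizing one.

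## 3 Maximal $S$-free sets in integer programming

Let $b=(\frac12,\dots,\frac12)$. In this section $S$ is any set with
$$\{0,1\}^q-b\ \subset\ S\ \subset\ (\mathbb Z^{q-1}\times\mathbb Z_+)-b .\tag{6}$$
The two extremes and $\mathbb Z^q_+-b$ are among the sets studied in [DW2010, BCCZ2010]. To obtain maximality, we arrange that each of exponentially many facets has a point of $S$ in its relative interior.

For a graph $H$, let $\operatorname{mc}(H)$ be the largest number of edges in a cut. Let $\operatorname{STAB}(H)$ be the convex hull of the incidence vectors of its stable sets.

**Theorem 1 (Integer programming).** *Let $H$ be a graph with $k\ge2$ nodes and edge set $E$, and let $q=k+1$. One can construct in polynomial time a formulation of size $2k+3|E|+1$ of a polyhedron $V\subset\mathbb R^q$ such that:*

*(i) $V$ is a maximal $S$-free neighborhood of $0$ for every $S$ satisfying (6);*

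*(ii) $\mu_V(0,\dots,0,-1)=-2/\big(k-1+4\operatorname{mc}(H)\big)$;*

*(iii) $\operatorname{xc}(V^\bullet)\ge\operatorname{xc}(\operatorname{STAB}(H))-1$.*

*Proof.* Let $Q$ be the identity plus the Laplacian matrix of $H$. It is positive definite. For $v\in\{-1,1\}^k$, let $\operatorname{cut}(v)$ be the number of edges $ij$ with $v_i\ne v_j$. We have
$$v_i(Qv)_i=1+\sum_{j:\,ij\in E}(1-v_iv_j)>0,\qquad v^\top Qv=k+4\operatorname{cut}(v).\tag{7}$$
Set $\beta_v=\frac12(v^\top Qv-1)=\frac{k-1}2+2\operatorname{cut}(v)>0$, and
$$V=\{(\xi,t):\ (Qv)^\top\xi+t\le\beta_v\ \text{ for all }v\in\{-1,1\}^k\}.\tag{8}$$

*The formulation.* We use the Lovász extension of the cut function [L1983]. Let $P$ consist of the points $\big(Qw,\ \frac{k-1}2+\sum_{ij\in E}y_{ij}\big)$ with
$$-1\le w_i\le1\quad(1\le i\le k),\qquad |w_i-w_j|\le y_{ij}\le2\quad(ij\in E).$$
This is a formulation of size $2k+3|E|$. Since $P$ contains every $(Qv,\beta_v)$, we have $V_P\subset V$.

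Conversely, given $w$, draw $\tau$ uniformly in $[-1,1]$, and set $v_i=1$ if $w_i>\tau$ and $v_i=-1$ otherwise. The mean of $v$ is $w$, and the mean of $2\operatorname{cut}(v)$ is $\sum_{ij\in E}|w_i-w_j|$. So each inequality of (4) follows from an average of those in (8). Hence $V=V_P$, which has a formulation of the announced size.

(i) Let $(\xi,t)\in S$, and let $v$ be the sign vector of $\xi$. We have $|\xi_i|\ge\frac12$ and $t\ge-\frac12$. By (7), $(Qv)^\top\xi+t\ge\beta_v$, so $(\xi,t)\notin\operatorname{int}V$.

The point $s_v=\frac12(v,-1)\in S$ satisfies the inequality indexed by $v$ with equality. It satisfies the others strictly, because (7) gives $(Qw)^\top v<(Qw)^\top w$ for every sign vector $w\ne v$. Now let a convex set $W\supset V$ contain a point $z$ violating the inequality indexed by $v$. For small $\varepsilon>0$, the point $s_v-\varepsilon(z-s_v)$ lies in $\operatorname{int}V$. Therefore $s_v\in\operatorname{int}W$, and $W$ is not $S$-free.

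(ii) Every inequality of (8) is attained, so Lemma 1 gives $V^\bullet=\operatorname{conv}\{d_v\}$, where $d_v=(Qv,1)/\beta_v$. Hence $\mu_V(0,\dots,0,-1)=-1/\max_v\beta_v$.

(iii) Let $U=\{i:v_i=1\}$, and let $e(v)$ count the edges inside $U$. Since $\operatorname{cut}(v)+2e(v)=\sum_{i\in U}\deg(i)$, the function $\beta_v+4e(v)$ is affine in $v$. As $Q$ is invertible, it equals $-(Qv,1)^\top r$ for some $r$. Then
$$d_v^\top r=-1-4e(v)/\beta_v .$$
So the points $d_v$ with $U$ stable span a face of $V^\bullet$. Take the cone generated by this face, and intersect it with the hyperplane where the last coordinate is $1$. The result is $\operatorname{conv}\{(Qv,1):U\text{ stable}\}$, an affine copy of $\operatorname{STAB}(H)$. Conclude by (E1) and (E2). □

Computing $\operatorname{mc}(H)$ is NP-hard [GJS1976]. Göös, Jain and Watson [GJW2018, Theorem 1 and the remark following it] give an infinite family of bounded-degree graphs on $k$ nodes with $\operatorname{xc}(\operatorname{STAB}(H))\ge2^{\Omega(k/\log k)}$. We obtain:

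**Corollary 1.** *For each $q$, fix a set $S$ satisfying (6). Evaluating $\mu_V$ from a formulation of a maximal $S$-free polyhedron $V$ is NP-hard, with $q$ part of the input. Moreover, for infinitely many $q$ there is such a $V$ with*
$$\operatorname{xc}(V^\circ)=O(q)\quad\text{and}\quad\operatorname{xc}(V^\bullet)\ge2^{\Omega(q/\log q)} .$$

Little room is left for improvement. When $S+b$ consists of the integer points of a convex set, maximal $S$-free neighborhoods have at most $2^q$ facets [A2013], so $\operatorname{xc}(V^\bullet)\le2^q$. The single sign constraint in (6) cannot be dropped either. For $S=\mathbb Z^q-b$, Lovász's theorem (see [BCCZ2010, Theorem 1]) shows that a maximal $S$-free neighborhood has a proper subspace as recession cone, so $\mu_V=\gamma_V$.

## 4 A fixed number of rows

The bound of $2^q$ facets shows that hard examples with fixed $q$ require other sets $S$. Every $V$ is maximal $S$-free for the reverse convex set $S=\mathbb R^q\setminus\operatorname{int}V$, and the results below can be read in that setting.

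### 4.1 A polygon with a small formulation

Let $C_k=\operatorname{conv}\{(i,i^2):i=0,\dots,2^k-1\}$. Reflections give this polygon a formulation of size $O(k)$ [KP2011, BFMP2015]. We need to know the preimages of its vertices, so we spell out such a formulation.

For $z\in\mathbb R^k$, put $z_0=0$ and, for $j=1,\dots,k$,
$$s_j(z)=z_j-z_{j-1},\qquad \bar s_j(z)=2^j-1-z_{j-1}-z_j .$$
Let $K_k$ be the set where these $2k$ functions are nonnegative, and let
$$\pi(z)=\Big(z_k,\ \sum_{j=1}^k(2^j-1)s_j(z)\Big).$$
For $v\in\{0,1\}^k$, define $z^v$ recursively by $s_j=0$ if $v_j=0$, and $\bar s_j=0$ if $v_j=1$.

**Lemma 3.** *We have $\pi(K_k)=C_k$. The map $v\mapsto\pi(z^v)$ is a bijection onto the vertices of $C_k$, and $z^v$ is the only preimage of $\pi(z^v)$ in $K_k$. Moreover, $s_j+\bar s_j\ge1$ on $K_k$ for all $j$.*

*Proof.* By induction, $0\le z_j\le2^j-1$ on $K_k$. Hence $s_j+\bar s_j=2^j-1-2z_{j-1}\ge1$. Given the earlier coordinates, $z_j$ thus ranges over a nonempty interval whose endpoints are affine in $z_{j-1}$. A second induction gives $K_k=\operatorname{conv}\{z^v\}$.

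The two choices for $z^v_j$ are $z^v_{j-1}$ and $2^j-1-z^v_{j-1}$. So $v\mapsto z^v_k$ is a bijection onto $\{0,\dots,2^k-1\}$.

Finally, $s_j\bar s_j=(2^j-1)s_j-z_j^2+z_{j-1}^2$. Summing over $j$,
$$\pi_2(z)-\pi_1(z)^2=\sum_j s_j(z)\bar s_j(z).$$
The points of $K_k$ mapped to the parabola are therefore exactly the $z^v$. □

### 4.2 Three rows: computing the smallest representation

**Theorem 2 (Hardness).** *Let $q=3$.*

*(i) Given a formulation of $V$ and an integer $\alpha\ge2$, it is NP-hard to distinguish between $\mu_V(0,0,-1)=-1$ and $\mu_V(0,0,-1)=-1/\alpha$.*

*(ii) Given a formulation of a nonempty polytope $G\ne\{0\}$, it is coNP-complete to decide whether $G$ is the smallest prepolar of $V=G^\circ$.*

*Proof.* Take a Boolean formula in conjunctive normal form with $k$ variables. For a literal $\ell$, let $s_\ell$ be $s_j$ if $\ell$ is the $j$th variable, and $\bar s_j$ if $\ell$ is its negation. By Lemma 3, $s_\ell(z^v)\ge1$ if $\ell$ is true under the assignment $v$, and $s_\ell(z^v)=0$ if it is false.

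(i) Introduce a variable $u_\Gamma$ for each clause $\Gamma$. Let $P$ consist of the points $(\pi(z),\beta)$ such that, for some $u$,
$$z\in K_k,\qquad1\le\beta\le\alpha,\qquad\beta\ge\alpha\Big(1-\sum_\Gamma u_\Gamma\Big),\qquad0\le u_\Gamma\le s_{\neg\ell}(z)\quad(\ell\in\Gamma).$$
The choice $u=0$, $\beta=\alpha$ is always feasible, so $B=C_k$.

Over the vertex $\pi(z^v)$ we must have $z=z^v$. If $v$ satisfies the formula, all $u_\Gamma$ vanish, and $\varphi=\alpha$ at this vertex. If $v$ falsifies a clause $\Gamma$, we may take $u_\Gamma=1$, and $\varphi=1$. For $V=V_P$, formula (5) gives $\mu_V(0,0,-1)=-1/\max_B\varphi$, and the maximum is attained at a vertex. So $\mu_V(0,0,-1)$ equals $-1/\alpha$ if the formula is satisfiable, and $-1$ otherwise.

(ii) This time let $P$ consist of the points $(\pi(z),\beta)$ with
$$z\in K_k,\qquad1\le\beta\le2,\qquad\beta\ge2-\sum_{\ell\in\Gamma}s_\ell(z)\quad\text{for every clause }\Gamma .$$
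Again $B=C_k$. At the vertex $\pi(z^v)$, we have $\varphi=1$ if $v$ satisfies the formula, and $\varphi=2$ otherwise. Take $G=G_P$, so that $V=V_P$.

Suppose the formula is unsatisfiable. By Lemma 2, $V^\bullet$ contains $(p,1)/2$ for every vertex $p$ of $B$, hence for every $p\in B$. It also contains $(p,1)/\varphi(p)$, and therefore the segment between these two points. These segments make up $G$, so $G=V^\bullet$ by (2).

Suppose instead that $\varphi(p_0)=1$ at a vertex $p_0$. Choose $r=(\xi,t)$ so that $-p^\top\xi-t$ equals $1$ at $p_0$ and is at least $2$ at the other vertices. Lemma 2 gives $\mu_V(r)\le-1$. But $(p_0,1)/2\in G$, so $\sigma_G(r)\ge-\frac12$ and $G\ne V^\bullet$. This proves coNP-hardness.

For membership in coNP, consider an arbitrary input $G$. By (1), (2) and Lemma 1, $G=V^\bullet$ if and only if $\sigma_V(d)=1$ at every vertex $d$ of $G$. A vertex with $\sigma_V(d)<1$ is a certificate of polynomial size. Linear programming verifies this inequality. It also verifies that $d$ is a vertex, which means that $d\pm w\in G$ forces $w=0$. □

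Since $\alpha$ is written in binary, even an exponentially small fraction of the negative coefficient cannot be guaranteed in polynomial time, unless P = NP. By Proposition 1(iii), three is the least number of rows for which this happens. Forcing integrality by contact with a parabola is an idea used by Pardalos and Vavasis [PV1991] in nonconvex quadratic programming.

### 4.3 Five rows: the size of the smallest prepolar

We turn to an unconditional bound. The lower bounds for generic polygons [FRT2012] count parameters. They do not apply here, since $V^\bullet$ is determined by the few coefficients that describe $V$. We use instead a matrix of squared vertical distances between points and lines. Squaring turns incidences in the plane into contacts with half-spaces in $\mathbb R^5$, a lifting that Erickson [E2000] used for range searching.

Let $k\ge1$ and $N=2^k$. A *point* is an integer pair $(x,y)$, and a *line* is an integer pair $(a,c)$, in the ranges
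$$0\le x<N,\quad0\le y<4N^5,\qquad1\le a\le N^4,\quad0\le c<N^5 .$$
Let $M$ be the matrix, indexed by points and lines, with entries $(y-ax-c)^2$. All entries are at most $16N^{10}$.

**Lemma 4.** *If $M$ is a sum of $m$ nonnegative matrices of rank one, then $m\ge2^{k/2}/(24k+20)$.*

*Proof.* Call a pair of a point and a line *marked* if $y-ax-c=N^3$. There are $N^9$ lines, and each is in exactly one marked pair for every $x$. So there are $N^{10}$ marked pairs. For a set $F$ of points and a set $L$ of lines, call $F\times L$ *separated* if $|y-ax-c|\ge N^2$ throughout $F\times L$.

*Step 1: a separated product contains at most $4N^{19/2}$ marked pairs.*

Let $F_x=\{y:(x,y)\in F\}$. For $y\in\mathbb Z$, define
$$f_x(y)=\max\{0,\ 1-\operatorname{dist}(y,F_x)/N^2\},\qquad\Delta_x(y)=f_x(y+N^3)-f_x(y),$$
with $f_x=0$ if $F_x$ is empty. The function $f_x$ takes values in $[0,1]$ and has Lipschitz constant $N^{-2}$. We have $|\Delta_x|\le1$, and $\Delta_x$ is nonzero on at most $4N^5+2N^2+N^3\le5N^5$ integers. Put
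$$h(a,c)=\sum_{x=0}^{N-1}\Delta_x(ax+c),\qquad1\le a\le N^4,\quad c\in\mathbb Z .$$
If $(a,c)\in L$, separation gives $f_x(ax+c)=0$ for all $x$. Hence $h(a,c)$ is at least the number of marked pairs of $F\times L$ that contain this line.

We bound the second moment of $h$. Substituting $y=ax+c$,
$$\sum_{a,c}h(a,c)^2=\sum_{x,x'}\ \sum_{y\in\mathbb Z}\Delta_x(y)\sum_{a=1}^{N^4}\Delta_{x'}\big(y+a(x'-x)\big).\tag{9}$$
For $x=x'$, the innermost sum has absolute value at most $N^4$.

For $x\ne x'$, it runs over an arithmetic progression of $N^4$ terms with step $s=|x-x'|<N$. In the definition of $\Delta_{x'}$, replace the shift $N^3$ by $js$, where $j=\lfloor N^3/s\rfloor$. Each term changes by at most $s/N^2\le1/N$. The modified sum telescopes to $j$ differences of values of $f_{x'}$. So the innermost sum has absolute value at most $N^4/N+j\le2N^3$.

Consequently (9) is at most $5N^5(N\cdot N^4+N^2\cdot2N^3)=15N^{10}$. By the Cauchy–Schwarz inequality,
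$$\sum_{(a,c)\in L}h(a,c)\le(N^9\cdot15N^{10})^{1/2}\le4N^{19/2}.$$

*Step 2: covering the marked pairs.*

Write $M=\sum_{i=1}^mu_iw_i^\top$, with nonzero nonnegative vectors $u_i$ indexed by points and $w_i$ indexed by lines. We may assume $m\le N^2/2$, as the lemma is clear otherwise. For $j\in\mathbb Z$, let
$$T_{ij}=\{u_i\ge2^j\}\times\{w_i\ge2^{-j}N^4\}.$$
On $T_{ij}$ we have $M\ge N^4$, so $T_{ij}$ is separated.

At a marked pair, $M=N^6$, so some term satisfies $u_iw_i\ge N^6/m\ge2N^4$. Choose $j$ with $2^j\le u_i<2^{j+1}$ at this pair. The pair then lies in $T_{ij}$.

If $T_{ij}\ne\emptyset$, then $N^4/\max w_i\le2^j\le\max u_i$. Since $\max u_i\cdot\max w_i\le16N^{10}$, the ratio of these two bounds is at most $16N^6=2^{6k+4}$. So each $i$ contributes at most $6k+5$ nonempty products. By Step 1,
$$m\,(6k+5)\cdot4N^{19/2}\ge N^{10},$$
which is the claim. □

**Theorem 3 (Exponential size).** *For every $k\ge1$ there is a rational polyhedron $V\subset\mathbb R^5$, with $0\in\operatorname{int}V$, such that*
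$$\operatorname{xc}(V^\circ)\le22k+12\qquad\text{and}\qquad\operatorname{xc}(V^\bullet)\ge\frac{2^{k/2}}{24k+20}-1 .$$
*Hence, for every fixed $q\ge5$, the largest value of $\operatorname{xc}(V^\bullet)$ subject to $\operatorname{xc}(V^\circ)\le m$ is $2^{\Theta(m)}$.*

*Proof.* Let $N=2^k$ and $\kappa=18N^{10}$. Let $P$ consist of the points $(p,\beta)$, with $p=(x,X,y,Y)$, such that for some $Z$
$$(x,X)\in C_k,\quad(y,Y)\in C_{5k+2},\quad(x+y,Z)\in C_{5k+3},\quad\beta=\kappa+Z-X-Y .$$
We have $\beta>0$ on $P$, because $X+Y\le17N^{10}$ and $Z\ge0$. By Lemma 3, $\operatorname{xc}(P)\le22k+10$. So $V=V_P$ satisfies $\operatorname{xc}(V^\circ)\le22k+12$.

The first two constraints imply $0\le x+y\le2^{5k+3}-1$, so a suitable $Z$ always exists. Thus $B=C_k\times C_{5k+2}$. The vertices of $B$ are the vectors $p=(x,x^2,y,y^2)$, where $(x,y)$ is a point in the sense of Lemma 4. At such a vertex the least feasible $Z$ is $(x+y)^2$, so
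$$\varphi(p)=\kappa+2xy .$$

For each line $(a,c)$, consider the affine function
$$g_{a,c}(p)=\kappa+\frac{Y+a^2X+c^2-2cy+2acx}{a}.$$
At the vertices of $B$ we have $g_{a,c}(p)-\varphi(p)=(y-ax-c)^2/a\ge0$. Define $r_{a,c}\in\mathbb R^5$ by $(p,1)^\top r_{a,c}=-g_{a,c}(p)$ for all $p$.

By Lemma 2, the inequality $d^\top r_{a,c}\le-1$ is valid for $V^\bullet$, and $d_{x,y}=(p,1)/\varphi(p)$ belongs to $V^\bullet$. The corresponding slack is
$$-1-d_{x,y}^\top r_{a,c}=\frac{(y-ax-c)^2}{a\,\varphi(p)} .$$
This is the matrix $M$, with its rows and columns multiplied by positive numbers. The lower bound follows from (E4) and Lemma 4.

For $q>5$, replace $V$ by $V\times\mathbb R^{q-5}$, which only appends zero coordinates to $V^\circ$ and $V^\bullet$. The upper bound $2^m$ is Proposition 1(i). □

For $q=3$ and $q=4$, Theorem 2 rules out any polynomial-time construction of a formulation of $V^\bullet$, unless P = NP. We do not know an unconditional superpolynomial size bound in these two dimensions.
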